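# Interleaving Periodic Batches for Age-of-Information: A Tight Ford–Fulkerson Bound and Hardness on Four Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-path Age-of-Information (AoI) model of Liu, Zeng, and Chen, in which a batch of data is generated every $T$ slots and batches in flight compete for link bandwidth. For a single batch, Ford and Fulkerson showed that it is optimal to reserve a rate on each path and stream without buffering. We ask how much of this optimality survives when batches are periodic. We prove that, for the same period and deadline, no solution carries more than $2-1/T$ times the batch of the best such *temporally repeated* solution, and that this factor is tight for every $T$. It is one point of a tight trade-off among batch size, deadline, and period. We then show that relay buffers improve peak and average AoI by worst-case factors of exactly $3/2$ and $5/3$, and that sending less often can increase the optimal delay. The latter effect makes the choice of period hard. With numbers given in binary, minimizing peak or average AoI is NP-hard on one network with four nodes, five links, and fixed bandwidths. On three nodes an optimal period can be found in polynomial time.

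**Keywords:** Age-of-information, multi-path routing, flows over time, temporally repeated flows

## 1 Introduction

Age-of-Information measures how old the newest complete update at a receiver is. Liu, Zeng, and Chen [9] minimize it for a sender that generates a batch of $D$ units every $T$ slots and may split the batch over several paths. Both the period and the routing are decision variables. Their optimal algorithm solves linear programs on a time-expanded network for each admissible period. The resulting schedule may buffer data at any relay, and may fit one batch into the slots that another leaves free.

**Motivations.** A much simpler way to operate a network is to reserve a rate on each of several paths. When a batch appears, the sender streams on each path at the reserved rate for a prescribed number of slots. Relays store nothing, and paths need no coordination. Such solutions are called *temporally repeated* (TR).

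TR solutions are optimal at both ends of the range of periods. For $T=1$ the problem is a static flow problem. When $T$ is so large that batches never meet, their optimality is the theorem of Ford and Fulkerson [3]. AoI minimization generally operates between these ends, so we ask:

> *How much of the Ford–Fulkerson theorem survives when batches are periodic?*

If the theorem survived intact, relay buffers would be useless, and a longer period could never increase the optimal delay. We find the exact extent to which it survives, and show that both consequences fail. Tab. 1 compares our results with [9].

**Table 1: Comparison with the study that introduced the model.**

| | Liu et al. [9] | This paper |
|---|---|---|
| Fraction of the batch that TR solutions carry at the optimal delay | not studied | at least $T/(2T-1)$, tight |
| The same, with $\Delta\le T-1$ extra slots | all of it for $\Delta=T-1$ (implicit) | at least $T/(2T-1-\Delta)$, tight |
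| Worst-case AoI gain from relay buffers | not studied | $3/2$ (peak), $5/3$ (average) |
| Non-monotonic in the period | AoI | even the delay |
| NP-hardness | networks of unbounded size | four nodes, five links |

Our **contributions** are as follows.

▷ We prove that the largest batch deliverable with period $T$ and a given deadline is at most $2-1/T$ times the largest TR batch. We also give the factor when the TR solution has extra slots or a different period. All these factors are best possible (Thm. 4.1). The bound $2-1/T$ also holds against aperiodic policies with equal batches, the same deadline, and mean generation gap at most $T$ (Cor. 4.3).

▷ We show that forbidding relay buffers raises the optimal peak AoI by a factor below $3/2$, and the optimal average AoI by a factor below $5/3$. Both constants are approached on three nodes with a prescribed throughput (Thm. 5.1).

▷ We show that raising the period from $T$ to $T+1$ can raise the optimal delay by $(T-8)/6$ slots, for infinitely many $T$. No increase of the period raises it by more than $T-1$ slots (Thm. 5.3).

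▷ We prove that minimizing peak AoI, average AoI, or maximum delay is weakly NP-hard on a fixed four-node network (Thm. 5.4). On the hard instances, a closed formula gives the optimal delay for each period, so the difficulty lies entirely in choosing the period. On three nodes the optimal period is computable in polynomial time (Lem. 5.5).

## 2 Related Work

*Multi-path AoI minimization.* The model is due to [9], where NP-hardness is inherited from the min-max-delay flow problem [12]. That is the case $T=1$, which is polynomial on any fixed topology. Lem. 5.5 of [9] shows that the optimal AoI is not monotonic in the throughput. In that example the delay is still monotonic, and the effect comes from adding the period to it.

The approximation framework of [9] uses TR solutions that stream in all $T$ slots. Its analysis averages a solution over time, as Fleischer and Skutella [2] did for quickest flows. This yields the endpoint $\Delta=T-1$ of our trade-off, but at the original deadline it guarantees only a $1/T$ fraction of the batch.

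*Temporally repeated flows.* Ford and Fulkerson [3] prove optimality with a cut over time defined by node potentials. Our proof uses their idea, with a continuum of cuts and the familiar device of averaging over a threshold. The loss of TR flows has been studied in other models, including robust flows [5] and minimum-peak-cost flows [1]. In both it is unbounded. Groß and Skutella [6] show that storage speeds up quickest multi-commodity flows by a tight factor of two. In our setting storage helps with one sender and one receiver. Melkonian [11] bounds the amount of flow on a link at each moment, which differs from the per-period constraint here.

*Hardness from periodicity.* Congruences are a known source of hardness for systems of many tasks with given periods [8]. Tseng et al. [13] show that interleaving periodic update flows without queueing is NP-hard. Our instances have a single task, and the modulus is the unknown. We reduce from the quadratic congruence problem of Manders and Adleman [10].

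To our knowledge, neither the gap of TR solutions at a common deadline nor the complexity on a fixed topology has been determined for periodic batches.

## 3 System Model

### 3.1 Preliminary

We follow [9]. The network is a directed graph $G=(V,E)$ with sender $s$ and receiver $r$. Parallel links are allowed, as in the examples of [9]. Link $e$ has bandwidth $b_e\ge0$ and delay $d_e\in\mathbb Z^+$. For a path or walk $p$, we write $d(p)$ for its total delay, and likewise for other link weights. We write $t^+=\max\{t,0\}$.

A **timed path** consists of a simple $s$–$r$ path $(e_1,\dots,e_k)$ and integer offsets $u_1,\dots,u_k$ with
$$u_1\ge0,\qquad u_{i+1}\ge u_i+d_{e_i}.$$
Its data enter $e_i$ exactly $u_i$ slots after the batch is generated, and arrive at offset $u_k+d_{e_k}$.

A **solution** with period $T\in\mathbb Z^+$ assigns a real amount $x(q)\ge0$ to each timed path $q$, and repeats this assignment for every batch. For each link $e$ and each residue class modulo $T$, the total amount entering $e$ at offsets in that class must be at most $b_e$. The **batch size** is $|x|=\sum_qx(q)$. The **maximum delay** is the latest arrival offset of a timed path in use.

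A solution is **bufferless** if $u_{i+1}=u_i+d_{e_i}$ on every timed path in use. Data may still wait at the sender.

By [9, Lem. 4.1], a solution with period $T$ and maximum delay $M$ has peak and average AoI
$$\Lambda_p=M+T-1,\qquad \Lambda_a=M+(T-1)/2.\tag{1}$$

### 3.2 Problem Definition

Given a batch size $D$ and throughput requirements $R_l\le R_u$, the admissible periods are the integers in $[D/R_u,D/R_l]$. Problems **MPA**, **MAA**, and **MMD** choose an admissible period and a solution of size $D$ to minimize peak AoI, average AoI, and maximum delay, respectively.

We denote by $B(T,M)$ the largest batch size of a solution with period $T$ and maximum delay at most $M$. For a given $D$, the optimal delay at period $T$ is
$$\mathcal M(T)=\min\{M: B(T,M)\ge D\},$$
which is $\infty$ if no such $M$ exists.

A **TR solution** has path rates $y_p\ge0$ with $\sum_{p\ni e}y_p\le b_e$ for every link $e$, and durations $n_p\in\{0,\dots,T\}$. It sends $y_p$ units along $p$ at each of the offsets $0,\dots,n_p-1$, without buffering. It is feasible because each path uses each residue class of a link at most once. The largest TR batch with period $T$ and maximum delay at most $M$ is therefore
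$$B_{\rm tr}(T,M)=\max\Big\{\sum_p y_p\min\{T,(M+1-d(p))^+\}\ :\ y\ge0,\ \sum_{p\ni e}y_p\le b_e\ \ \forall e\Big\}.\tag{2}$$

## 4 Compare TR Solutions with Optimal Solutions

We start with an example on nodes $s,v,r$. Each of the two hops has a fast link of delay 1 and a slow link of delay 3, and all bandwidths are 1. Let $T=2$ and $M=4$.

At offset 0, send one unit on the fast–slow path and one on the slow–fast path. At offset 1, send one unit on the fast–fast path. The first fast link is entered at offsets 0 and 1, and the second at offsets 2 and 3. Hence $B(2,4)\ge3$.

In (2), the coefficient of each path equals its number of fast links, so $B_{\rm tr}(2,4)=2$. The TR solution loses because a path that is useful for one slot holds its reservation for the whole period. One might expect this to cost a factor of order $T$ in larger networks. Our main theorem shows that it costs less than two.

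> **Theorem 4.1.** Let $T,T',M$ be positive integers, and let $\Delta$ be an integer with $0\le\Delta\le\min\{T,T'\}-1$. In every network,
> $$B(T,M)\ \le\ \frac{T+T'-1-\Delta}{T'}\;B_{\rm tr}(T',M+\Delta).\tag{3}$$
> In particular,
> $$B(T,M)\ \le\ \Big(2-\frac1T\Big)B_{\rm tr}(T,M).$$
> For each such triple $(T,T',\Delta)$, no smaller factor in (3) is valid for all networks and all $M$. This remains true for acyclic networks with unit bandwidths, and with only bufferless solutions counted on the left.

*Proof.* See Appendix 7.2. ∎

The theorem contains both classical cases. For $T=1$ the factor is 1. For $T\ge M$, formula (2) gives $B_{\rm tr}(T',M)=B_{\rm tr}(T,M)$ for all $T'\ge T$. Taking $\Delta=0$ and $T'\to\infty$ in (3) then recovers the Ford–Fulkerson theorem:
$$B(T,M)=B_{\rm tr}(T,M)\qquad\text{if }T\ge M.\tag{4}$$

The upper bound uses only two consequences of the bandwidth constraints, which the next lemma isolates.

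> **Lemma 4.2.** Let $x$ assign nonnegative amounts to timed paths that arrive by offset $M$, and let $\mu>0$ be real. Suppose that for each link $e$:
>
> (a) at most $b_e$ units enter $e$ at any single offset;
>
> (b) at most $\mu b_e$ units enter $e$ in total.
>
> Then for all integers $T'\ge1$ and $0\le\Delta\le T'-1$,
> $$|x|\le\frac{\mu+T'-1-\Delta}{T'}\,B_{\rm tr}(T',M+\Delta).$$

*Proof.* See Appendix 7.1. ∎

The idea is as follows. The dual of (2), after scaling, puts a price $a_e$ on each link. We split a unit of data on path $p$ into the parts $a(p)$ and $1-a(p)$. Condition (b) bounds the sum of the first parts.

For the second parts, imagine that data start at some level in $[0,1)$ and climb by $a_e$ on link $e$. If $a(p)<1$, the starting levels from which $p$ stays below level 1 have measure exactly $1-a(p)$. A path that stays below level 1 is cheap, so dual feasibility forces it to be slow. A Ford–Fulkerson cut that depends on the level can therefore intercept all such paths in few slots. Condition (a) bounds the data in those slots.

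Since the lemma does not mention residue classes, it also applies to policies that are not periodic.

> **Corollary 4.3.** Suppose that batches of size $D$ are generated at integer times $0=g_0\le g_1\le\cdots$, with $\liminf_n g_n/n\le T$ for some $T\in\mathbb Z^+$. Suppose that each batch is delivered within $M$ slots along its own timed paths, and that at most $b_e$ units enter each link $e$ in each slot. Then $D\le(2-1/T)B_{\rm tr}(T,M)$.

*Proof.* Average the assignments of the first $n$ batches, measuring offsets from the respective generation times. Each assignment satisfies (a), so the average does too. These batches enter links only in slots $0,\dots,g_n+M-1$, so (b) holds with $\mu=(g_n+M)/n$. Apply Lem. 4.2 with $T'=T$ and $\Delta=0$, and take the limit inferior. ∎

Overall, if every bandwidth is multiplied by $2-1/T$, a TR solution matches the throughput, delay, peak AoI, and average AoI of any period-$T$ solution in the original network. At that period no smaller multiplier suffices in general.

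## 5 Problem Structures beyond TR Solutions

Returning to the original bandwidths, we now examine two properties of TR solutions that optimal solutions lack. TR solutions use no relay buffers, and by (2) they never suffer from a longer period.

### 5.1 Relay Buffers Reduce AoI

> **Theorem 5.1.** Every feasible instance of MPA has a TR solution whose peak AoI is less than $3/2$ times the optimum. Every feasible instance of MAA has a TR solution whose average AoI is less than $5/3$ times the optimum. Neither constant can be reduced, even if all bufferless solutions are allowed, the network has three nodes, and $R_l=R_u$.

*Proof.* See Appendix 7.3. ∎

The upper bounds need only the two known endpoints, namely (4) and time averaging. The new part is that a single relay buffer can be worth the entire gap.

### 5.2 A Longer Period Can Increase the Delay

For $N\in\mathbb Z^+$, let $G_N$ be the network
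$$s\ \rightrightarrows\ v_1\ \longrightarrow\ v_2\ \rightrightarrows\ r .$$
The middle link has bandwidth 3 and delay 1. Each outer hop consists of a fast link of delay 1 and a slow link of delay $N+1$, both of bandwidth 2.

Data that take their slow link last cross the middle link $N$ slots before data that take it first. Whether these two streams collide across batches depends on
$$\rho(T)=\min_{j\in\mathbb Z}|N-jT|\ \in[0,T/2].$$

> **Lemma 5.2.** Suppose $N\ge3T$ and $2T<D\le3T$, and put $h=D/2-T$. Then in $G_N$,
> $$\mathcal M(T)=N+2+\Big\lceil h+\tfrac13\big(h-\rho(T)\big)^+\Big\rceil.\tag{5}$$

*Proof.* See Appendix 7.4. ∎

> **Theorem 5.3.** In every network, for all $T'\ge T$ and all $M$,
> $$\mathcal M(T')\le\mathcal M(T)+T-1,\qquad B(T',M)\ge\frac{T'}{T+T'-1}\,B(T,M).$$
> For every $T\ge14$ with $T\equiv2\pmod 6$, there is a four-node instance with
> $$\mathcal M(T+1)=\mathcal M(T)+(T-8)/6 .$$

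*Proof.* The two inequalities follow from (3) with $\Delta=T-1$ and $\Delta=0$, since $B_{\rm tr}\le B$.

For the instance, write $T=6k+2$ and take $G_N$ with $N=T(T+1)/2$ and $D=3T$. At period $T$ we have $h=\rho(T)=3k+1$, so (5) gives $\mathcal M(T)=N+3k+3$. At period $T+1$ we have $h=3k$ and $\rho(T+1)=0$, so $\mathcal M(T+1)=N+4k+2$. The difference is $k-1=(T-8)/6$. ∎

For example, in $G_{105}$ a batch of 42 units takes 114 slots when it is sent every 14 slots, and 115 slots when it is sent every 15.

### 5.3 MPA and MAA are NP-Hard on Four Nodes

Formula (5) rewards periods $T$ for which $N/T$ is close to a half-integer. A suitable $N$ makes these periods correspond to the solutions of a quadratic congruence.

> **Theorem 5.4.** With numbers encoded in binary, MPA, MAA, and MMD are NP-hard on the networks $G_N$. This holds even for instances in which (5) gives the optimal delay at every admissible period.

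*Proof.* See Appendix 7.5. ∎

Thus, unless P = NP, the enumeration of periods in [9] cannot be replaced by a polynomial-time search, even when each period is easy to evaluate. The hardness is necessarily weak, since [9] gives a pseudo-polynomial algorithm.

Four is the smallest number of nodes at which Thms. 5.3 and 5.4 can exhibit these effects.

> **Lemma 5.5.** If $|V|\le3$, then $\mathcal M(T)$ is non-increasing in $T$. For rational input and any number of parallel links, the optimal value and an optimal period of MPA, MAA, and MMD can be computed in polynomial time.

*Proof.* See Appendix 7.6. ∎

## 6 Conclusion

For periodic batches, the Ford–Fulkerson theorem holds up to a factor of exactly $2-1/T$. The factor falls linearly to 1 as the TR solution is given up to $T-1$ extra slots. Optimal solutions behave quite differently from TR solutions. They can require relay buffers, their delay can grow with the period, and their best period is NP-hard to find on four nodes.

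Two quantities remain undetermined. The first is the worst-case gain from buffers measured in batch size, for which Thm. 4.1 gives the upper bound $2-1/T$. The second is the largest delay increase caused by a longer period, which Thm. 5.3 determines only up to a constant factor.

## 7 Appendix

### 7.1 Proof to Lem. 4.2

Put $\kappa=T'-\Delta\ge1$ and $\phi(\theta)=\lfloor\kappa\theta\rfloor$.

**First**, we choose link prices. Take an optimal dual solution of (2) for $(T',M+\Delta)$ and divide it by $T'$. This gives $a_e\ge0$ with
$$\sum_eb_ea_e=\frac{B_{\rm tr}(T',M+\Delta)}{T'},\qquad T'a(p)\ge\min\{T',(M+\Delta+1-d(p))^+\}\tag{6}$$
for every simple $s$–$r$ path $p$. The inequality extends to $s$–$r$ walks, since deleting a cycle increases neither $a$ nor $d$.

If an $s$–$r$ walk $W$ has $a(W)<1$, then (6) implies
$$M+1-d(W)\le T'a(W)-\Delta\le\kappa a(W).$$
The left side is an integer, so
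$$d(W)+\phi(a(W))\ge M+1.\tag{7}$$

**Second**, we define potentials. For $v\in V$ and $\theta\in[0,1)$, let
$$\pi(v,\theta)=\min\big\{d(W)+\phi(\theta)-\phi(\theta-a(W))\ :\ W\text{ is an }s\text{–}v\text{ walk},\ a(W)\le\theta\big\},$$
with $\min\emptyset=\infty$. Finite values are nonnegative integers. The minimum may be restricted to simple paths, so $\pi(v,\cdot)$ is a step function. The potentials have three properties.

1. $\pi(s,\theta)=0$, by the empty walk.
2. $\pi(r,\theta)\ge M+1$. This follows from (7) and $\phi(\theta)-\phi(\theta-a(W))\ge\phi(a(W))$.
3. If $e=(v,v')$ and $\theta+a_e<1$, then
$$\pi(v',\theta+a_e)\le\pi(v,\theta)+d_e+\phi(\theta+a_e)-\phi(\theta).$$
To see this, append $e$ to a walk attaining $\pi(v,\theta)$.

For $e=(v,v')$ and $0\le\theta<1-a_e$, define the set of offsets
$$I_e(\theta)=\{t\in\mathbb Z:\ \pi(v,\theta)\le t<\pi(v',\theta+a_e)-d_e\}.$$
It is empty if $\pi(v,\theta)=\infty$. By property 3, $|I_e(\theta)|\le\phi(\theta+a_e)-\phi(\theta)$. Since $0\le\phi\le\kappa-1$ on $[0,1)$, every link with $a_e<1$ satisfies
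$$\int_0^{1-a_e}|I_e(\theta)|\,d\theta\ \le\ \int_{1-a_e}^1\phi(\theta)\,d\theta-\int_0^{a_e}\phi(\theta)\,d\theta\ \le\ (\kappa-1)a_e.\tag{8}$$

**Third**, we show that these sets intercept cheap paths. Consider a timed path that arrives by $M$ along $p=(e_1,\dots,e_k)$, where $e_i=(v_{i-1},v_i)$. Suppose $a(p)<1$. Fix $\theta_0\in[0,1-a(p))$ and put $\theta_i=\theta_{i-1}+a_{e_i}$, so that every $\theta_i<1$.

Let $i$ be the least index with $u_i+d_{e_i}<\pi(v_i,\theta_i)$. Such an index exists because $i=k$ qualifies by property 2. We claim that $u_i\ge\pi(v_{i-1},\theta_{i-1})$. For $i=1$ this is property 1. For $i>1$, minimality gives
$$u_i\ge u_{i-1}+d_{e_{i-1}}\ge\pi(v_{i-1},\theta_{i-1}).$$
Hence $u_i\in I_{e_i}(\theta_{i-1})$.

Each $\theta_{i-1}$ is a translate of $\theta_0$ and lies in $[0,1-a_{e_i})$. Integrating over $\theta_0$ therefore gives
$$1-a(p)\ \le\ \sum_{i:\,a_{e_i}<1}\ \int_0^{1-a_{e_i}}\mathbf 1[u_i\in I_{e_i}(\theta)]\,d\theta.\tag{9}$$
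This inequality holds trivially when $a(p)\ge1$.

**Finally**, multiply (9) by $x(q)$ and sum over all timed paths $q$, writing $p_q$ for the underlying path. By (a), at most $b_e|I_e(\theta)|$ units enter $e$ at offsets in $I_e(\theta)$. With (8), this yields
$$|x|-\sum_qx(q)a(p_q)\le(\kappa-1)\sum_eb_ea_e .$$
By (b), $\sum_qx(q)a(p_q)\le\mu\sum_eb_ea_e$. Hence $|x|\le(\mu+\kappa-1)\sum_eb_ea_e$, and (6) completes the proof. ∎

### 7.2 Proof to Thm. 4.1

**Upper bound.** A solution with period $T$ satisfies (a), and satisfies (b) with $\mu=T$. So (3) follows from Lem. 4.2.

**Tightness.** Take $n\ge T$ and nodes $s,v_0,\dots,v_n,r$. For each $i=1,\dots,n$, add three links of bandwidth 1:

- a *spine* link $e_i=(v_{i-1},v_i)$ of delay 1;
- an *entry* link $(s,v_{i-1})$ of delay $2i$;
- an *exit* link $(v_i,r)$ of delay $2(n-i)+1$.

A path that enters at $v_{i-1}$ and uses $k\ge0$ spine links has delay
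$$2i+k+2(n-i-k+1)+1=2n+3-k.$$
Set $M=2n+3-T$.

For $i=1,\dots,n-T+1$, send one unit at offset 0, without buffering, along the path with spine links $e_i,\dots,e_{i+T-1}$. It arrives at offset $M$. Each entry or exit link carries at most one of these units. Unit $i$ enters $e_j$ at offset $i+j$. For fixed $j$, the units using $e_j$ have at most $T$ consecutive indices, so their offsets are distinct modulo $T$. We obtain a bufferless solution of size $n-T+1$.

Now put $c=T-1-\Delta\ge0$. In the program for $B_{\rm tr}(T',M+\Delta)$, a path with $k$ spine links has coefficient
$$\min\{T',(k-c)^+\}\ \le\ \frac{kT'}{T'+c}.$$
The inequality is clear for $k\ge T'+c$. For $k<T'+c$ it follows from $kc/(T'+c)\le c$.

Summing the bandwidth constraints of the spine links gives $\sum_pk_py_p\le n$, where $k_p$ counts the spine links of $p$. Hence $B_{\rm tr}(T',M+\Delta)\le nT'/(T'+c)$, and
$$\frac{n-T+1}{B_{\rm tr}(T',M+\Delta)}\ \ge\ \frac{n-T+1}{n}\cdot\frac{T+T'-1-\Delta}{T'}.$$
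Letting $n\to\infty$ proves tightness. ∎

### 7.3 Proof to Thm. 5.1

**Upper bounds.** Let an optimal solution have period $T$ and maximum delay $M$. If $M\le T$, then a TR solution is optimal by (4).

Otherwise, (3) with $T'=T$ and $\Delta=T-1$ gives a TR solution of size at least $D$, with period $T$ and delay at most $M+T-1$. Scale it down to size $D$. By (1) and $M\ge T+1$, the ratio is at most
$$1+\frac{T-1}{2T}<\frac32\quad\text{for MPA},\qquad 1+\frac{2(T-1)}{3T+1}<\frac53\quad\text{for MAA}.$$

**Lower bounds.** Fix $T\ge2$ and set $D=T^2$ and $R_l=R_u=T$, so that the period must be $T$. The network has three links:

- a link $(s,v)$ with bandwidth $T$ and delay 1;
- a fast link $(v,r)$ with bandwidth $T-1$ and delay 1;
- a slow link $(v,r)$ with bandwidth $T$ and delay $T+1$.

With a buffer, send $T$ units on $(s,v)$ at each offset $0,\dots,T-1$. The first $T$ units continue immediately on the slow link and arrive at offset $T+2$. The others leave $v$ on the fast link, $T-1$ at a time, at offsets $2,\dots,T+1$. This is possible because, for $1\le j\le T$, the amount of them that has reached $v$ by offset $j+1$ is $T\min\{j,T-1\}\ge j(T-1)$. The maximum delay is $T+2$.

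Now consider any bufferless solution. Since $D=T^2$, each residue class of $(s,v)$ carries exactly $T$ units. The data of one class reach the second hop in one class, so at least one unit of every class takes the slow link. Data of the class $T-1$ leave $s$ at offset at least $T-1$. The maximum delay is therefore at least $(T-1)+1+(T+1)=2T+1$.

By (1), the peak and average AoI ratios are at least $3T/(2T+1)$ and $(5T+1)/(3T+3)$. These tend to $3/2$ and $5/3$. ∎

### 7.4 Proof to Lem. 5.2

Write $\rho=\rho(T)$. We show that for every integer $w$ with $0\le w\le T-\rho$,
$$B(T,N+2+w)=\min\{3T,\ 2T+2w-\sigma/2\},\qquad\text{where }\sigma=(w-\rho)^+.\tag{10}$$

The slow–slow path has delay $2N+3>N+2+w$ and cannot be used. Let $X$, $Y$, and $Z$ be the amounts on the fast–slow, slow–fast, and fast–fast paths. We call the first two paths *mixed*.

To meet the deadline, fast–slow data must enter the middle link in the window $\{1,\dots,w\}$. Slow–fast data must enter it in the window $\{N+1,\dots,N+w\}$. Since $N\equiv\pm\rho\pmod T$ and $w+\rho\le T$, the two windows share exactly $\sigma$ residue classes. These classes form an initial segment of one window and a final segment of the other.

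**Upper bound.** Consider either mixed path. Data that enter the middle link in the first $j$ offsets of its window must have entered the first link at offsets $0,\dots,j-1$. They amount to at most $2j$. Data that enter in the last $j$ offsets must enter the last link at one of the last $j$ offsets that meet the deadline. They also amount to at most $2j$.

Hence each mixed path carries at most $2(w-\sigma)$ outside the shared classes. Within the shared classes, the two paths together carry at most $3\sigma$. Therefore
$$X+Y\le4w-\sigma .$$
The two fast links give $X+Z\le2T$ and $Y+Z\le2T$. Adding the three inequalities and halving gives $X+Y+Z\le2T+2w-\sigma/2$. The middle link gives $X+Y+Z\le3T$.

**Lower bound.** On each mixed path, send data at offsets $0,\dots,w-1$ without buffering. Send $3/2$ units when the data meet the middle link in a shared class, and 2 units otherwise. This respects all bandwidths. Scale down if necessary, so that each mixed path carries $m=\min\{T,2w-\sigma/2\}$.

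Summed over the residue classes, the unused bandwidth is $2T-m$ on each fast link and $3T-2m\ge2T-m$ on the middle link. Split $2T-m$ further units into pieces, and assign to each piece a residue class on each of these three links, within the unused bandwidths. A piece waits at most $T-1$ slots before each link for its assigned class. It therefore arrives by offset $3T\le N$. The batch size is $2m+(2T-m)=2T+m$, which proves (10).

**The formula.** At $w=0$, (10) equals $2T<D$. At $w=T-\rho$, it equals $\min\{3T,\,7T/2-\rho\}=3T\ge D$. So the least sufficient $w$ lies in the range covered by (10).

In this range, $B(T,N+2+w)\ge D$ is equivalent to $2w-(w-\rho)^+/2\ge2h$. This holds exactly when both $w\ge h$ and $w\ge(4h-\rho)/3$, that is, when $w\ge h+(h-\rho)^+/3$. ∎

### 7.5 Proof to Thm. 5.4

The following problem is NP-complete ([10]; problem AN1 in [4]). Given integers $0\le\alpha<\beta$ and $\gamma\ge1$ in binary, decide whether some integer $\xi$ with $1\le\xi\le\gamma$ satisfies $\xi^2\equiv\alpha\pmod\beta$.

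**Construction.** Put
$$\Gamma=\gamma^3,\quad K=12\Gamma,\quad H=\beta K,\quad N=K(H^2-\alpha)+H/2,\quad D=3H-4\Gamma .$$
Use the network $G_N$ with $R_l=D/(H+\gamma)$ and $R_u=D/(H+1)$. All these numbers are computable in polynomial time. The admissible periods are $T=H+\xi$ with $1\le\xi\le\gamma$.

Since $H\ge12\Gamma$, every admissible period satisfies $2T<D\le3T$ and $N\ge12H\ge3T$. So Lem. 5.2 applies, with the integer
$$h=h_0-\xi,\qquad\text{where }h_0=H/2-2\Gamma .$$

**The residue of $N$.** Write $\xi^2-\alpha=j\beta+m$ with $0\le m<\beta$. Then $-1\le j\le\gamma^2$. Using $H\equiv-\xi\pmod T$ twice,
$$N\equiv K(\xi^2-\alpha)+\frac H2=jH+Km+\frac H2\equiv\frac T2+Km-\Big(j+\frac12\Big)\xi\pmod T.$$
The last term has absolute value at most $2\Gamma$. Note also that $\rho(T)$ equals $T/2$ minus the distance from $N-T/2$ to the nearest multiple of $T$.

*Case $m=0$.* Here $\rho(T)\ge T/2-2\Gamma\ge h$, so (5) gives
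$$\mathcal M(T)=N+2+h_0-\xi.\tag{11}$$

*Case $m\ne0$.* Here $K\le Km\le H-K\le T-K$. Therefore $\rho(T)\le T/2-(K-2\Gamma)=T/2-10\Gamma$. It follows that $h-\rho(T)\ge8\Gamma-3\xi/2\ge6\Gamma$, and (5) gives
$$\mathcal M(T)\ge N+2+h_0-\xi+2\Gamma>N+2+h_0.\tag{12}$$

**The threshold.** By (1), MMD, MAA, and MPA minimize $\mathcal M(T)+\lambda(T-1)$ with $\lambda=0$, $1/2$, and $1$, respectively. Put
$$\Theta=N+2+h_0+\lambda(H-1).$$
If $\xi^2\equiv\alpha\pmod\beta$, then by (11) the objective at $T=H+\xi$ equals $\Theta-(1-\lambda)\xi\le\Theta$. Otherwise, by (12), it exceeds $\Theta$. Hence the optimum is at most $\Theta$ if and only if the congruence has a solution in $\{1,\dots,\gamma\}$. ∎

### 7.6 Proof to Lem. 5.5

We may assume $V=\{s,v,r\}$. Let $E_0$, $E_1$, and $E_2$ be the sets of links from $s$ to $r$, from $s$ to $v$, and from $v$ to $r$. Write $[t]_T=\min\{T,t^+\}$.

**First**, we show that
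$$B(T,M)=\sum_{e\in E_0}b_e[M+1-d_e]_T+\min_{\tau\in\mathbb Z}\Big(\sum_{e\in E_1}b_e[\tau-d_e]_T+\sum_{e\in E_2}b_e[M+1-d_e-\tau]_T\Big).\tag{13}$$

The direct links contribute the first sum. On a two-link timed path, move the first offset as early as possible and the second as late as the deadline allows, both by multiples of $T$. This preserves the residue classes and hence feasibility.

What remains is a transportation problem at $v$. Link $e\in E_1$ supplies $b_e$ units at each of the times $d_e,\dots,d_e+T-1$. Link $e\in E_2$ accepts $b_e$ units at each of the times $M-d_e-T+1,\dots,M-d_e$. A supply can serve any acceptance that is not earlier.

Consider a finite cut of this problem, and let $\tau$ be the time of its earliest uncut supply, or a sufficiently large integer if there is none. The cut must contain all supplies before $\tau$ and all acceptances from $\tau$ on. Conversely, these form a cut for every $\tau$. The max-flow min-cut theorem gives (13).

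Every term of (13) is non-decreasing in $T$, so $\mathcal M(T)$ is non-increasing.

**Second**, we optimize the period. The expression minimized in (13) is piecewise linear in $\tau$ and constant beyond its extreme breakpoints. Unless it vanishes identically, its minimum is attained at a breakpoint. Each of the $O(|E|)$ breakpoints has one of the forms
$$d_e,\qquad d_e+T,\qquad M+1-d_e,\qquad M+1-d_e-T .$$

Substituting them shows that $B$ is the minimum of $O(|E|)$ functions. Each is a sum of terms $b_e[\ell(T,M)]_T$ with $\ell$ affine. The $O(|E|^2)$ nontrivial lines $\ell=0$ and $\ell=T$ divide the strip $D/R_u\le T\le D/R_l$ into polynomially many closed polygons. On each polygon, the condition $B(T,M)\ge D$ is a system of linear inequalities.

Minimizing $M+\lambda(T-1)$ on one polygon is thus an integer program in two variables, which is solvable in polynomial time [7]. The best result over all polygons gives the optimal value and an optimal period. ∎
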